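# Quantile Dependence Identifies the Equi-Dependence Factor Copula with a Given Normal or Student t Error Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factor copula models are commonly estimated and selected by matching quantile dependence measures, under the assumption that these moments identify the model. This paper proves identification for the equi-dependence model with one factor. Suppose that the error term has a given normal, logistic or Student t distribution, the last with more than one degree of freedom. Then quantile dependence on any interval of quantile levels determines the distribution of the common factor up to location, and hence the copula in every dimension. No assumption on the factor is needed. The proof shows that the latent margin is a stationary shock profile of a monotone nonlocal conservation law. For the six parametric models of Duan, Manner & Wied (2019), the error law need not be known: almost every choice of four quantile levels separates a given member from all others, even if all four lie in the lower tail. The error law cannot be left unrestricted, since exponential errors reproduce the quantile dependence function of every Gaussian copula with correlation in (0,1).

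**Keywords** Factor Copula Model; Identification; Moment Selection; Quantile Dependence

**JEL Classification** C14; C38; C52

## 1 Introduction

A factor copula describes the dependence among many asset returns by a latent common factor and independent errors. Its density is rarely available in closed form. Oh & Patton (2013, 2017) therefore estimate it by the simulated method of moments, with Spearman's rho and quantile dependence as moments. The fitted model is then used for quantities such as the Value-at-Risk (VaR) of a portfolio, which depend on the whole copula.

Duan, Manner & Wied (2019), henceforth DMW, adapt the criterion of Andrews & Lu (2001) to select the model and the moments together. Their consistency result assumes that the moments identify the parameter and single out the true model. A footnote warns that two different models may produce the same moments. Their simulations give mixed evidence: quantile dependence in the lower tail yields good VaR forecasts, but it almost never detects a skewed factor.

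This raises the question of what quantile dependence can reveal in principle. Even at all levels, it gives only the diagonal of one bivariate margin of the copula. It is also unchanged by monotone transformations, so the scale on which factor and error add up is not observed.

Our main result is that the diagonal nevertheless suffices in the equi-dependence model with one factor. For a given normal, logistic or Student t error law with $\nu>1$ degrees of freedom, quantile dependence on an arbitrarily short interval determines an arbitrary factor distribution up to location. For these error laws, a nonparametric fit to the lower tail is therefore consistent for the whole copula. We also verify the identification assumptions of DMW for their six models and almost every choice of quantile levels. To our knowledge, the earlier nonparametric results of this kind concern Archimedean copulas, where the diagonal satisfies a pointwise functional equation that is not available for normal or Student t errors.

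Section 2 sets up the model. Section 3 reviews related work and states the identification result. Section 4 treats model selection and VaR. Section 5 gives two counterexamples, and Section 6 concludes. Proofs are in the appendix.

## 2 Factor Copula Models and Quantile Dependence

Consider
$$X_i=\beta Z+\epsilon_i,\qquad i=1,\dots,N,\quad N\ge2, \tag{1}$$
where the errors $\epsilon_i$ are iid with continuous distribution function $F$ and independent of $Z$. Let $\mu$ be the law of $\beta Z$. Unless stated otherwise, $\mu$ is an arbitrary probability measure on $\mathbb R$. The factor copula is the copula of $(X_1,\dots,X_N)$. It does not change when $\mu$ is translated.

Let $C$ be the copula of $(X_1,X_2)$ and $\delta(q)=C(q,q)$ its diagonal. Quantile dependence at level $q$ is
$$\lambda_q=\begin{cases}\delta(q)/q, & q\in(0,0.5],\\ (1-2q+\delta(q))/(1-q), & q\in(0.5,1).\end{cases}$$
Thus $\lambda_q$ and $\delta(q)$ carry the same information.

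Write $G$, $G_+$ and $G_-$ for the distribution functions of $X_1$, $\max(X_1,X_2)$ and $\min(X_1,X_2)$. Then
$$G(x)=\int F(x-z)\,\mu(dz),\qquad G_+(x)=\int F(x-z)^2\,\mu(dz),$$
and, with $\delta^*(q)=2q-\delta(q)$,
$$G_+=\delta(G),\qquad G_-=\delta^*(G). \tag{2}$$
None of $G$, $G_+$ and $G_-$ is observed. If $F$ has a density $f$, we write $m_+=2fF$ and $m_-=2f(1-F)$ for the densities of the maximum and the minimum of two errors. Fourier transforms are $\hat g(t)=\int e^{itx}g(x)\,dx$.

## 3 Identification

### 3.1 Existing Approaches

The closest results concern Archimedean copulas. Their diagonal and generator are linked by Schröder's equation, and Frank (1996) showed that the diagonal determines the copula if $\delta'(1-)=2$. See also Sungur & Yang (1996) and Wysocki (2015). Without such a condition, periodic perturbations destroy uniqueness (Alsina et al. 2006). This theory covers model (1) when the errors are Gumbel, because $F^2$ is then a translate of $F$.

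A second literature starts from Kotlarski (1967), who recovers the latent laws from the joint distribution of $(X_1,X_2)$. Cho et al. (2024) and Luo (2026) need only the joint distribution of two order statistics. These results allow an unknown error law, but they use a bivariate distribution on the additive scale. We have only the curve traced by $(G,G_+)$, without its parametrization.

For parametric factor copulas, Uyttendaele & Mazo (2016) give examples in which identification fails. Oh & Patton (2013) and DMW impose identification by the moments as an assumption.

### 3.2 A New Identification Result

The idea is to eliminate $\mu$ and obtain a closed equation for $G$. Take normal errors first. Their maximum and minimum are $\bar\epsilon\pm R$, where the mean $\bar\epsilon$ is independent of $R=|\epsilon_1-\epsilon_2|/2$. If $R'$ is an independent copy of $R$, then $\max(X_1,X_2)-R'$ and $\min(X_1,X_2)+R'$ have the same law, whatever $\mu$ is. By (2),
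$$E\,\delta\big(G(x+R)\big)=E\,\delta^*\big(G(x-R)\big),\qquad x\in\mathbb R. \tag{3}$$

Both $\delta$ and $\delta^*$ are increasing. Equation (3) therefore describes a stationary shock profile of a monotone upwind approximation to the conservation law with flux $q-\delta(q)$. We borrow the idea that such profiles are unique up to translation from the theory of discrete shocks (Jennings 1974). The inequality that we use is the one behind $L^1$ contraction for nonlocal conservation laws (Du et al. 2017). The following assumptions state what this argument requires.

**Assumption 1** *$F$ has a positive density $f\in C^2(\mathbb R)$. The functions $f,f',f''$ are bounded and integrable, and $\hat f$ has no real zeros.*

By a *Lévy exponent* we mean a function
$$\Psi(t)=ict+\int(e^{ity}-1-ity)\,\Pi(dy), \tag{4}$$
where $c\in\mathbb R$ and $\Pi$ is a nonnegative measure on $\mathbb R\setminus\{0\}$ with $\int\min(y^2,|y|)\,\Pi(dy)<\infty$.

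**Assumption 2** *There are Lévy exponents $\Psi_+$ and $\Psi_-$ with*
$$\Psi_+\hat m_++\Psi_-\hat m_-=0,$$
*such that the measure $\Pi_+$ of $\Psi_+$ gives positive mass to every open subinterval of $(-\infty,0)$.*

Neither assumption involves the factor.

**Proposition 1** *Let $F$ satisfy Assumptions 1 and 2. If two factor laws $\mu$ and $\tilde\mu$, each combined with $F$, give the same $\lambda_q$ for all $q\in(0,1)$, then $\tilde\mu$ is a translate of $\mu$.*

**Proposition 2** *Assumptions 1 and 2 hold for the normal distribution, the logistic distribution and the Student t distribution with any real $\nu>1$.*

The Student t case is the main technical step, because $\bar\epsilon$ and $R$ are no longer independent. We deconvolve $m_-$ by a t density with $2\nu-1$ degrees of freedom. We then prove an inequality for Bessel functions which shows that the derivative of the result is a Lévy density.

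For these error laws $\delta$ is real analytic, which gives the main result.

**Corollary 1** *Let $F$ be a given normal, logistic or Student t ($\nu>1$) distribution, and let $I\subset(0,1)$ be an interval of positive length. Then $(\lambda_q)_{q\in I}$ determines $\mu$ up to translation among all probability measures on $\mathbb R$. It therefore determines the copula of (1) for every $N$.*

In particular, Spearman's rho adds no identifying information to such an interval. Reflecting $\mu$ exchanges $\lambda_q$ and $\lambda_{1-q}$. Hence, for these error laws, $\lambda_q=\lambda_{1-q}$ holds on an interval if and only if the factor is symmetric about some point.

## 4 Implications for Selection and Forecasting

### 4.1 Model and Moment Selection

DMW take $Z$ from the standardized skewed t family of Hansen (1994), with $\nu\in(2,\infty]$ degrees of freedom and skewness $\xi\in(-1,1)$. Let $\beta>0$, and let $\Theta$ be the disjoint union of three parameter sets:

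- *skewt-t*: parameters $(\beta,\nu,\xi)$ with $\nu<\infty$, and standardized $t(\nu)$ errors;
- *skewt-n*: parameters $(\beta,\nu,\xi)$ with $\nu<\infty$, and standard normal errors;
- *skewn-n*: parameters $(\beta,\xi)$ with $\nu=\infty$, and standard normal errors.

Setting $\xi=0$ gives their other three models. The error law is now unknown, and only finitely many levels are used.

**Proposition 3**

*(i) Distinct members of $\Theta$ have different quantile dependence functions on every interval of positive length.*

*(ii) Fix $\theta_0\in\Theta$. For Lebesgue almost every $(q_1,\dots,q_4)\in(0,1)^4$, no other member of $\Theta$ has the same $(\lambda_{q_1},\dots,\lambda_{q_4})$ as $\theta_0$.*

*(iii) For almost every $(q_1,\dots,q_7)\in(0,1)^7$, the map $\theta\mapsto(\lambda_{q_1},\dots,\lambda_{q_7})$ is injective on $\Theta$.*

The step from (i) to (ii) and (iii) is a dimension count of the kind used by Sontag (2002).

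**Corollary 2** *Let the true copula be $\theta_0\in\Theta$. Let the candidates be all pairs of one of the six models with one of finitely many moment sets. Suppose that there is a unique largest moment set, and that every set contains four levels with the property in Proposition 3(ii). Then the identification conditions of DMW, their Assumptions 2(i) and 6, hold.*

Indeed, the population moment conditions of a candidate can hold only at $\theta_0$. The number of over-identifying restrictions is then maximized only by the largest moment set together with the smallest model containing $\theta_0$.

The four levels may all lie in $(0,0.15]$, the range of DMW's lower tail set. For almost every such choice, a failure to detect skewness is therefore not a failure of identification. The exceptional null set is not explicit, so we make no claim about their particular levels $0.01, 0.05, 0.1, 0.15$.

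### 4.2 Value-at-Risk

Let $I\subset(0,1)$ be a compact interval of positive length with midpoint $q_0$. Fix the location of every factor law by requiring $G(0)=q_0$. Let $\hat\lambda_q$ be an estimator based on $T$ observations.

**Corollary 3** *Let the true copula be given by (1), with factor law $\mu$ and a known $F$ as in Corollary 1. Suppose that $\int_I(\hat\lambda_q-\lambda_q(\mu))^2dq\to_p0$. Let the estimator $\hat\mu_T$ minimize $\int_I(\hat\lambda_q-\lambda_q(\cdot))^2dq$ over all factor laws, up to $o_p(1)$. Then $\hat\mu_T\to\mu$ weakly in probability, and the fitted copula is consistent for every fixed $N$. For given margins, the implied portfolio VaR is consistent at every level at which the true quantile is unique.*

The corollary gives no rate. Its proof uses analytic continuation and deconvolution, so convergence may be very slow when $I$ is short.

## 5 The Role of the Error Law

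The error law cannot be left unrestricted, and Assumption 2 cannot be dropped.

**Proposition 4**

*(i) For every $\rho\in(0,1)$ there is a factor copula with exponential errors that is not Gaussian but has the same $\lambda_q$, for all $q\in(0,1)$, as the Gaussian copula with correlation $\rho$.*

*(ii) The Gumbel distribution satisfies Assumption 1, but the conclusion of Proposition 1 fails for it.*

By (i), no criterion based on quantile dependence alone can select consistently among all factor copulas. Part (ii) is the known periodic ambiguity of Archimedean diagonals, written as a factor model.

## 6 Conclusions

In the equi-dependence model with a given normal, logistic or Student t ($\nu>1$) error law, quantile dependence on any interval determines the factor distribution up to location. Within the six models of DMW, four generic levels separate the true copula from all competitors. In these settings, the choice of a region of quantiles is a question of precision, since every region identifies the model. We have not treated rates of convergence, unequal loadings or several factors. It would also be useful to characterize the error laws that satisfy Assumption 2.

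## References

Alsina, C., Frank, M. J. & Schweizer, B. (2006), *Associative Functions: Triangular Norms and Copulas*, World Scientific.

Andrews, D. W. K. & Lu, B. (2001), 'Consistent model and moment selection procedures for GMM estimation with application to dynamic panel data models', *Journal of Econometrics* **101**(1), 123–164.

Cho, J., Luo, Y. & Xiao, R. (2024), 'Deconvolution from two order statistics', arXiv:2403.17777.

Du, Q., Huang, Z. & LeFloch, P. G. (2017), 'Nonlocal conservation laws. A new class of monotonicity-preserving models', *SIAM Journal on Numerical Analysis* **55**(5), 2465–2489.

Duan, F., Manner, H. & Wied, D. (2019), Model and moment selection in factor copula models, Working paper, version of November 11, 2019.

Frank, M. J. (1996), 'Diagonals of copulas and Schröder's equation', *Aequationes Mathematicae* **51**, 150.

Grosswald, E. (1976), 'The Student t-distribution of any degree of freedom is infinitely divisible', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **36**, 103–109.

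Hansen, B. (1994), 'Autoregressive conditional density estimation', *International Economic Review* **35**(3), 705–730.

Jennings, G. (1974), 'Discrete shocks', *Communications on Pure and Applied Mathematics* **27**, 25–37.

Kotlarski, I. (1967), 'On characterizing the gamma and the normal distribution', *Pacific Journal of Mathematics* **20**(1), 69–76.

Luo, Y. (2026), 'A tail-geometric approach to Kotlarski's lemma with order statistics', arXiv:2611.23642.

Oh, D. H. & Patton, A. J. (2013), 'Simulated method of moments estimation for copula-based multivariate models', *Journal of the American Statistical Association* **108**(502), 689–700.

Oh, D. H. & Patton, A. J. (2017), 'Modeling dependence in high dimensions with factor copulas', *Journal of Business & Economic Statistics* **35**(1), 139–154.

Owen, D. B. (1956), 'Tables for computing bivariate normal probabilities', *Annals of Mathematical Statistics* **27**(4), 1075–1090.

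Sontag, E. D. (2002), 'For differential equations with r parameters, 2r+1 experiments are enough for identification', *Journal of Nonlinear Science* **12**, 553–583.

Sungur, E. A. & Yang, Y. (1996), 'Diagonal copulas of Archimedean class', *Communications in Statistics – Theory and Methods* **25**(7), 1659–1676.

Uyttendaele, N. & Mazo, G. (2016), 'Extending one-factor copulas', arXiv:1612.02848.

Watson, G. N. (1944), *A Treatise on the Theory of Bessel Functions*, 2 edn, Cambridge University Press.

Wysocki, W. (2015), 'Characterizations of Archimedean n-copulas', *Kybernetika* **51**(2), 212–230.

## A Proofs

### A.1 Proof of Proposition 1

**Proof** Associate with a Lévy exponent (4) the operators
$$Lu(x)=-cu'(x)+\int[u(x-y)-u(x)+yu'(x)]\,\Pi(dy),$$
$$L^*u(x)=cu'(x)+\int[u(x+y)-u(x)-yu'(x)]\,\Pi(dy).$$
By Taylor's formula, there is a constant $K$ such that
$$\|Lu\|_r+\|L^*u\|_r\le K(\|u'\|_r+\|u''\|_r),\qquad r\in\{1,\infty\}. \tag{A.1}$$
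By Assumption 1, $m_\pm$ and their first two derivatives are integrable. Hence $L_\pm m_\pm$ is integrable with Fourier transform $\Psi_\pm\hat m_\pm$, and Assumption 2 gives $L_+m_++L_-m_-=0$.

Let $D$ be the difference of the distribution functions of $\mu$ and $\tilde\mu$, and put $u_\pm=G_\pm-\tilde G_\pm=D*m_\pm$. These functions vanish at $\pm\infty$ and have two bounded continuous derivatives. By Fubini's theorem,
$$L_+u_++L_-u_-=0. \tag{A.2}$$
Since $f>0$, the functions $G,G_+,G_-$ are strictly increasing, and so are $\delta$ and $\delta^*$. The two models share $\delta$. By (2), $u_+$ and $u_-$ therefore have the same sign
$$S(x)=\operatorname{sgn}\big(G(x)-\tilde G(x)\big)\in\{-1,0,1\}.$$

Define $r_\pm(x,y)=|u_\pm(x-y)|-S(x)u_\pm(x-y)\ge0$, and drop the subscript for a moment. The function $|u|$ is Lipschitz, with $|u|'=Su'$ almost everywhere. Thus, for almost every $x$,
$$S(x)[u(x-y)-u(x)+yu'(x)]=|u|(x-y)-|u|(x)+y|u|'(x)-r(x,y).$$
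Let $\chi\ge0$ be smooth, compactly supported and equal to one near zero, and set $\chi_n(x)=\chi(x/n)$. Multiply the last identity by $\chi_n$. Integrate first in $x$, moving the shift and the derivative onto $\chi_n$, and then against $\Pi$. After adding the drift term we obtain
$$\int\chi_nS\,Lu\,dx=\int|u|\,L^*\chi_n\,dx-\iint\chi_n(x)r(x,y)\,dx\,\Pi(dy). \tag{A.3}$$

By (A.1), $\|L^*\chi_n\|_1$ is bounded and $\|L^*\chi_n\|_\infty\to0$. Since $u$ vanishes at infinity, the first term on the right of (A.3) tends to zero. Now add (A.3) for the two signs. The left sides cancel by (A.2), and Fatou's lemma gives
$$\iint r_+(x,y)\,dx\,\Pi_+(dy)=0.$$
Suppose that $G-\tilde G$ has strictly opposite signs at two points $x_1<x_2$. Then $r_+>0$ on a neighborhood of $(x_1,x_1-x_2)$. This neighborhood has positive measure by Assumption 2, a contradiction. So $G-\tilde G$ does not take both signs.

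Every translate of $\tilde\mu$ has the same diagonal, so this conclusion holds for all translates. If $\tilde G^{-1}-G^{-1}$ were not constant, a suitable translation would make it take both signs, and the same would be true of $G-\tilde G$. Hence $\tilde G$ is a translate of $G$. Since $\hat f$ has no zeros, $\tilde\mu$ is a translate of $\mu$. ■

### A.2 Proof of Proposition 2

**Proof** Both assumptions are invariant under changes of location and scale, and Assumption 1 is standard for the three laws. For symmetric $F$ we have $\hat m_-=\overline{\hat m_+}$, and the complex conjugate of a Lévy exponent is again a Lévy exponent. Taking $\Psi_-=\overline{\Psi_+}$, it suffices to find $\Psi_+$ with the required support such that $\Psi_+\hat m_+$ is purely imaginary.

*Normal errors.* For standard normal errors, $R$ has density $r(y)=2\pi^{-1/2}e^{-y^2}$ on $(0,\infty)$, and $\hat m_+(t)=e^{-t^2/4}Ee^{itR}$. Take
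$$\Psi_+(t)=\int_0^\infty(e^{-ity}-1)(-r'(y))\,dy=-it\,Ee^{-itR}.$$
Then $\Psi_+\hat m_+=-ite^{-t^2/4}|Ee^{itR}|^2$.

*Logistic errors.* Here $F^2=F-f$, so $\hat m_+=(1+it)\hat f$. Take
$$\Psi_+(t)=\int_{-\infty}^0(e^{ity}-1)e^y\,dy=\frac{-it}{1+it}.$$

*Student t errors.* Rescale so that $f(x)\propto(1+x^2)^{-(\nu+1)/2}$, and put
$$a=\frac\nu2,\qquad b=\nu-\frac12,\qquad d=b-a>0,\qquad \sigma=b+a=d+\nu>d+1.$$
Let $J_\alpha,Y_\alpha,H^{(1)}_\alpha,H^{(2)}_\alpha,K_\alpha$ be the usual Bessel functions. Their expansions at zero and infinity are in Watson (1944, Chapters 3 and 7). Put $k_\alpha(t)=2^{1-\alpha}t^\alpha K_\alpha(t)/\Gamma(\alpha)$. Then $k_\alpha(|t|)>0$ is the characteristic function of the density proportional to $(1+x^2)^{-\alpha-1/2}$. In particular, $\hat f(t)=k_a(|t|)$. Write $m=m_-$ and define
$$h(t)=\frac{\hat m(t)}{k_b(|t|)},\qquad \Psi_+(t)=-it\,h(t).$$
Then $\Psi_+\hat m_+=-it|\hat m|^2/k_b(|t|)$ is purely imaginary. It remains to show that $\Psi_+$ is a Lévy exponent with the required support. Steps 1 to 4 prove that $\operatorname{Im}h(-is)\le0$ for $s>0$, and Step 5 draws the conclusion.

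**Step 1: Analytic continuation.** Differentiation gives
$$((1+x^2)m)'+(\nu-1)xm=-2(1+x^2)f^2.$$
The right side is a negative multiple of $(1+x^2)^{-b-1/2}$. Taking Fourier transforms in the sense of distributions yields, for some $\gamma>0$,
$$t\hat m''-(2a-1)\hat m'-t\hat m=i\gamma k_b,\qquad t>0. \tag{A.4}$$
This equation is regular on $(0,\infty)$, so it holds classically. The function $k_a$ solves the homogeneous equation. Hence $\ell=\hat m/k_a$ satisfies $(t^{1-2a}k_a^2\ell')'=i\gamma t^{-2a}k_ak_b$, and
$$\ell'(t)=-i\gamma\,\frac{t^{2a-1}}{k_a(t)^2}\int_t^\infty u^{-2a}k_a(u)k_b(u)\,du. \tag{A.5}$$
The constant of integration is zero because $\hat m$ would otherwise grow exponentially.

The function $K_\alpha$ has no zeros in $|\arg t|\le\pi/2$ and finitely many in $|\arg t|<\pi$ (Watson 1944, §15.7). Choose $\eta\in(0,\pi/4)$ such that $k_ak_b$ has no zeros in $\Sigma=\{t\ne0:|\arg t|\le\pi/2+\eta\}$. Then (A.5), with a horizontal path of integration, continues $\ell$, $\hat m$ and $h$ holomorphically from $(0,\infty)$ to $\Sigma$.

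As $t\to\infty$ in $\Sigma$, $k_\alpha(t)$ is asymptotic to a constant times $t^{\alpha-1/2}e^{-t}$. This gives $\ell'=O(|t|^{d-1})$, $\ell=O(|t|^d)$ and $k_a/k_b=O(|t|^{-d})$. As $t\to0$, the functions $\ell'$, $k_a'$ and $k_b'$ stay bounded, because $b>a>1/2$. Since $h=\ell k_a/k_b$, it follows that
$$h\text{ is bounded on }\Sigma,\qquad h(t)=1+O(|t|)\text{ as }t\to0. \tag{A.6}$$

Let $\psi$ be either $h$ or $\hat m$. It satisfies $\psi(-t)=\overline{\psi(t)}$ on $\mathbb R$ and is polynomially bounded in the closed fourth quadrant. For $x,\varepsilon>0$, the inverse Fourier transform of $e^{-\varepsilon|t|}\psi$ is $\pi^{-1}\operatorname{Re}\int_0^\infty e^{-(\varepsilon+ix)t}\psi(t)\,dt$. Rotate the path to $t=-is$ and let $\varepsilon\to0$. This shows that the inverse Fourier transform of $\psi$ agrees on $(0,\infty)$ with the function
$$x\mapsto\frac1\pi\int_0^\infty e^{-sx}\operatorname{Im}\psi(-is)\,ds. \tag{A.7}$$

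**Step 2: A differential equation.** For $s>0$ put
$$W(s)=s^{-a}\hat m(-is),\qquad V(s)=s^{-b}k_b(-is)=c_0\,(-Y_b(s)+iJ_b(s)),$$
where $c_0=\pi/(2^b\Gamma(b))$. We need the sign of
$$A=\operatorname{Im}(W\bar V)=s^d|V|^2\operatorname{Im}h(-is).$$
Let $\vartheta=s\,\partial_s$ and $p_\alpha=\alpha^2-s^2$. Equation (A.4) and Bessel's equation become
$$\vartheta^2W=p_aW+\gamma s^{d+1}V,\qquad \vartheta^2V=p_bV.$$
The Wronskian of $J_b$ and $Y_b$ gives $w:=\operatorname{Im}(\bar V\vartheta V)=2c_0^2/\pi>0$. With $B=\operatorname{Im}(\bar V\vartheta W-W\vartheta\bar V)$ and $Q=\operatorname{Im}(\vartheta W\,\vartheta\bar V)$, we find
$$\vartheta^2A=(p_a+p_b)A+2Q,\qquad \vartheta B=-d\sigma A,$$
$$2\vartheta Q=(p_a+p_b)\vartheta A+d\sigma B-2\gamma ws^{d+1}.$$
Eliminating $Q$ gives
$$\vartheta^3A-(d^2+\sigma^2)\vartheta A+4s^2(\vartheta+1)A=d\sigma B-2\gamma ws^{d+1}.$$
Apply $\vartheta$ once more, and define
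$$P(z)=(z^2-d^2)(z^2-\sigma^2),\qquad \mathcal D=P(\vartheta)+4s^2(\vartheta+1)(\vartheta+2).$$
The result is
$$\mathcal DA=-c_1s^{d+1},\qquad c_1=2\gamma w(d+1)>0. \tag{A.8}$$

The same calculation with $\gamma=0$ shows that $\mathcal D$ annihilates $J_aJ_b$, $Y_aJ_b$, $J_aY_b$ and $Y_aY_b$. As $s\to0$, these products have the exact orders $s^\sigma,s^d,s^{-d},s^{-\sigma}$. They are therefore a basis of the kernel of $\mathcal D$.

**Step 3: A nonnegative particular solution.** Fix $z_0$ with $\max(0,d-1)<z_0<d$, and define
$$\Lambda(z)=\Gamma\Big(\frac{d-z}2\Big)\Gamma\Big(\frac{d+1-z}2\Big)\Gamma\Big(\frac{\sigma-z}2\Big)\Gamma\Big(\frac{z+1}2\Big)\cdot\frac{\Gamma(\frac{z+1-d}2)}{\Gamma(\frac{z+2+d}2)}\cdot\frac{\Gamma(\frac{z+2}2)}{\Gamma(\frac{z+2+\sigma}2)},$$
$$U(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=z_0}s^z\Lambda(z)\,dz.$$
By Stirling's formula, $\Lambda$ decays in vertical strips like $e^{-\pi|\operatorname{Im}z|}$ times a power of $|z|$. Hence $U$ is holomorphic for $|\arg s|<\pi$, and $U=O(|s|^{z_0})$ uniformly for $|\arg s|\le\eta$.

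On the line $z=z_0+i\tau$, each of the six factors of $\Lambda$ is a positive multiple of a characteristic function in $\tau$. The first four belong to $\pm\frac12$ times the logarithm of a gamma variable. The last two belong to $\frac12$ times the logarithm of a beta variable. By Fourier inversion,
$$U(s)\ge0,\qquad s>0.$$

The identity $\Gamma(z+1)=z\Gamma(z)$ gives $P(z+2)\Lambda(z+2)=-4(z+1)(z+2)\Lambda(z)$. Therefore
$$\mathcal DU=\frac1{2\pi i}\Big(\int_{\operatorname{Re}z=z_0}-\int_{\operatorname{Re}z=z_0+2}\Big)s^zP(z)\Lambda(z)\,dz.$$
In the closed strip between the two lines, $\Lambda$ has simple poles at $d$, at $d+1$ and possibly at $\sigma$. The factor $P$ cancels the first and the last. At $z=d+1$, the factor $\Gamma(\frac{d+1-z}2)$ has residue $-2$, the values $\Gamma(-\frac12)$ and $P(d+1)$ are negative, and all other factors are positive. The residue is thus negative. Since $\mathcal DU$ is minus this residue,
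$$\mathcal DU=c_2s^{d+1},\qquad c_2>0. \tag{A.9}$$

**Step 4: The homogeneous part vanishes.** By (A.8) and (A.9), there are real $\alpha_1,\dots,\alpha_4$ with
$$A+\frac{c_1}{c_2}U=J_b(\alpha_1J_a+\alpha_2Y_a)+Y_b(\alpha_3J_a+\alpha_4Y_a).$$

Suppose that $(\alpha_3,\alpha_4)\ne0$. Since $U(s)\to0$ as $s\to0$, we then have $s^\sigma A\sim c_3s^j$, with $c_3\ne0$ and $j\in\{0,\nu\}$. On the other hand,
$$s^\sigma A=\operatorname{Im}\big(\hat m(-is)\,\overline{k_b(-is)}\big)=(1+o(1))\operatorname{Im}\hat m(-is)+O(s^{2b}),$$
and $2b>\nu$. Hence $\operatorname{Im}\hat m(-is)\sim c_3s^j$. By (A.7), $m(x)\sim c_3\Gamma(j+1)x^{-j-1}/\pi$ as $x\to\infty$. This contradicts $m=2f(1-F)=O(x^{-2\nu-1})$. So $\alpha_3=\alpha_4=0$.

Next, $A$ continues holomorphically to $|\arg s|\le\eta$ as
$$A(s)=\frac{c_0^2}{2i}\,s^dH_b^{(1)}(s)H_b^{(2)}(s)\Big[h(-is)-\overline{h(-i\bar s)}\Big].$$
At infinity $H_b^{(1)}H_b^{(2)}=O(1/|s|)$. By (A.6), $A$ therefore grows at most polynomially along the ray $\arg s=\eta$, and so does $U$. If $(\alpha_1,\alpha_2)\neq0$, however, the modulus of $J_b(\alpha_1J_a+\alpha_2Y_a)$ on this ray is asymptotic to
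$$\frac{|\alpha_1+i\alpha_2|\,e^{2\operatorname{Im}s}}{2\pi|s|}.$$
Hence $\alpha_1=\alpha_2=0$, and $A=-(c_1/c_2)U\le0$. Together with (A.6), this gives a constant $K$ such that
$$0\le-\operatorname{Im}h(-is)\le K\min(s,1),\qquad s>0. \tag{A.10}$$

**Step 5: The Lévy measure.** Let $\kappa$ be the tempered distribution with Fourier transform $h$, so that $\kappa'$ has transform $\Psi_+$. By (A.7) and (A.10), $\kappa'$ is a function on $(0,\infty)$, and
$$0\le\kappa'(x)=-\frac1\pi\int_0^\infty se^{-sx}\operatorname{Im}h(-is)\,ds\le K\min(x^{-2},x^{-3}).$$

For $x<0$ we use the even part $g$ of $\kappa$. Since $m_++m_-=2f$, its transform is $\operatorname{Re}h(t)=k_a(|t|)/k_b(|t|)$. The formula of Grosswald (1976) states that, for $\alpha,v>0$,
$$-\partial_v\log k_\alpha(\sqrt v)=\frac{K_{\alpha-1}(\sqrt v)}{2\sqrt v\,K_\alpha(\sqrt v)}=\frac2{\pi^2}\int_0^\infty\frac{ds}{s(v+s^2)(J_\alpha(s)^2+Y_\alpha(s)^2)}.$$
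Nicholson's formula (Watson 1944, §13.73),
$$J_\alpha(s)^2+Y_\alpha(s)^2=\frac8{\pi^2}\int_0^\infty K_0(2s\sinh u)\cosh(2\alpha u)\,du,$$
shows that the denominator increases with $\alpha$. Thus $-\log(k_a/k_b)(\sqrt v)$ vanishes at $v=0$, tends to infinity and has a completely monotone derivative. It follows that $(k_a/k_b)(\sqrt v)$ is the Laplace transform of a probability law on $(0,\infty)$.

Hence $g$ is a scale mixture of centered normal densities. In particular, $g'>0$ on $(-\infty,0)$ and $\int|xg'(x)|\,dx=1$. From $\kappa(x)=2g(x)-\kappa(-x)$ we obtain
$$\kappa'(x)=2g'(x)+\kappa'(-x)>0,\qquad x<0.$$

So $\Pi_+(dy)=\kappa'(y)\,dy$ is a nonnegative measure on $\mathbb R\setminus\{0\}$ with the required integrability and support. The difference
$$\Psi_+(t)-\int(e^{ity}-1-ity)\,\Pi_+(dy)$$
is the transform of a distribution supported at zero, and hence a polynomial. It vanishes at zero, is $o(t^2)$ at infinity, and takes conjugate values at $t$ and $-t$. It therefore equals $ict$ with real $c$. ■

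### A.3 Proofs of Corollaries 1 and 3

**Proof of Corollary 1** In each case $f$, and hence $F$, extends to a bounded holomorphic function on a strip around $\mathbb R$. So do $G$ and $G_+$. Since $G'>0$ on $\mathbb R$, the function $\delta=G_+\circ G^{-1}$ is real analytic on $(0,1)$ and is determined by its values on $I$. Now apply Propositions 1 and 2. ■

**Proof of Corollary 3** By the triangle inequality, $\lambda(\hat\mu_T)\to_p\lambda(\mu)$ in $L^2(I)$. It suffices to show that, for deterministic normalized $\mu_n$, this convergence implies $\mu_n\to\mu$ weakly. Diagonals are 2-Lipschitz, so $\delta_n\to\delta$ uniformly on $I$.

Take a subsequence along which $\mu_n$ converges weakly on $[-\infty,\infty]$. Let the limit have masses $\alpha$ at $-\infty$ and $\alpha'$ at $+\infty$, and restriction $\mu^\circ$ to $\mathbb R$. Then $G_n$ and $G_{n,+}$ converge pointwise to
$$G^\circ(x)=\alpha+\int F(x-z)\,\mu^\circ(dz),\qquad G^\circ_+(x)=\alpha+\int F(x-z)^2\,\mu^\circ(dz).$$
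We have $G^\circ(0)=q_0$, and $G_+^\circ=\delta(G^\circ)$ near zero.

Since $0<F<1$, we have $\delta(q)<q$ on $(0,1)$. At $x=0$ this forces $\mu^\circ\ne0$. Thus $0<G^\circ<1$, and $G^\circ_+=\delta(G^\circ)$ holds on $\mathbb R$ by analyticity. Letting $x\to\mp\infty$ gives $\delta(\alpha)=\alpha$ and $\delta(1-\alpha')=1-\alpha'$, so $\alpha=\alpha'=0$. Corollary 1 and the normalization now give $\mu^\circ=\mu$.

Weak convergence of the factor law implies weak convergence of $(X_1,\dots,X_N)$. The limit has continuous margins, so the copulas converge. The VaR statement follows from the continuous mapping theorem. ■

### A.4 Proof of Proposition 3

**Proof** (i) By analyticity, we may assume that $\lambda_q$ is known for all $q$. We first recover the error law from the tails, using a standard second-order expansion.

Let $V_1,V_2$ be independent with finite variances and $P(V_j>x)=\tau_jx^{-\nu}+O(x^{-\nu-2})$, where $\tau_j\ge0$ and $\nu>2$. Then
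$$P(V_1+V_2>x)=x^{-\nu}\Big[\tau_1+\tau_2+\frac\nu x(\tau_1EV_2+\tau_2EV_1)+O(x^{-2})\Big]. \tag{A.11}$$
To see this, split the event into the cases $V_2\le x/2$, $V_1\le x/2$ and $\min(V_1,V_2)>x/2$. The last has probability $O(x^{-2\nu})$. In the first two, condition on the smaller variable and use $|(1-v)^{-\nu}-1-\nu v|\le Kv^2$ for $v\le1/2$.

Translate $\beta Z$ so that its mode is zero, and call the result $Z_0$. For $\nu<\infty$, its density on each half-line is a multiple of a centered and rescaled t density. Hence $P(\pm Z_0>x)=\tau_\pm x^{-\nu}+O(x^{-\nu-2})$ with $\tau_\pm>0$. The error has such an expansion with a constant $\tau$, which is positive for t errors and zero for normal errors. The upper tail of $\min(\epsilon_1,\epsilon_2)$ has constant zero.

Put $e=E\max(\epsilon_1,\epsilon_2)>0$ and $q=P(Z_0+\epsilon_1>x)$. By (A.11),
$$\lambda_{1-q}=\frac{P(Z_0+\min(\epsilon_1,\epsilon_2)>x)}{P(Z_0+\epsilon_1>x)}=\frac{\tau_+}{\tau_++\tau}\Big[1-\frac\nu x\Big(e+\frac{\tau EZ_0}{\tau_++\tau}\Big)+O(x^{-2})\Big].$$
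The lower tail has the same expansion with $\tau_-$ and $-EZ_0$. At least one of the two coefficients of $1/x$ is nonzero, and $x\asymp q^{-1/\nu}$ in both tails. With $\lambda_L$ and $\lambda_U$ denoting the two limits,
$$|\lambda_q-\lambda_L|+|\lambda_{1-q}-\lambda_U|\asymp q^{1/\nu},\qquad q\to0. \tag{A.12}$$
Moreover, $\lambda_U\in(0,1)$ for *skewt-t* and $\lambda_U=1$ for *skewt-n*.

For *skewn-n*, let $s$ be the scale of the right half of $Z_0$. Then $\log P(Z_0+\epsilon_1>x)\sim-x^2/(2s^2+2)$. The joint exceedance probability is at most $P(Z_0+\bar\epsilon>x)$, whose logarithm is asymptotic to $-x^2/(2s^2+1)$. So $\lambda_U=0$.

Thus $\lambda_U$ determines the component of $\Theta$, and (A.12) determines $\nu$ when it is finite. The error law is now known, so Corollary 1 determines the law of $\beta Z$ up to translation. Its variance is $\beta^2$, and its mass to the left of the mode is $(1-\xi)/2$.

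(ii) and (iii) Write $G$ and $G_+$ as integrals over the two half-lines of $Z_0$. The derivatives of $F$ in $(x,\nu)$ are bounded, and the parameter derivatives of the two half densities have integrable bounds, locally uniformly in $\theta$. Hence $G$ and $G_+$ are $C^\infty$ in $(\theta,x)$ on each component of $\Theta$. By the implicit function theorem, $\delta_\theta(q)$ is $C^\infty$ in $(\theta,q)$.

For (ii), let $\Omega=\Theta\setminus\{\theta_0\}$, $\Delta(\theta,q)=\delta_\theta(q)-\delta_{\theta_0}(q)$ and $p=3$. For (iii), let $\Omega$ be the set of pairs $\theta\ne\theta'$, let $\Delta=\delta_\theta-\delta_{\theta'}$ and $p=6$. In both cases $\Omega$ is a finite disjoint union of open sets of dimension at most $p$. By (i) and analyticity, every zero of $\Delta(\omega,\cdot)$ has finite order.

Consequently, every $(\omega,q_1,\dots,q_{p+1})$ with $\Delta(\omega,q_j)=0$ for all $j$ lies in one of the countably many sets
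$$\big\{\partial_q^{n_j}\Delta(\omega,q_j)=0\ne\partial_q^{n_j+1}\Delta(\omega,q_j),\ j=1,\dots,p+1\big\},\qquad n_1,\dots,n_{p+1}\ge0.$$
The Jacobian of the defining equations with respect to $(q_1,\dots,q_{p+1})$ is diagonal and invertible. Each set is therefore a finite union of smooth manifolds of dimension at most $p$. Its projection to $(0,1)^{p+1}$ has Lebesgue measure zero. ■

### A.5 Proof of Proposition 4

**Proof** (i) Let $\delta$ be the Gaussian diagonal. Put $k=\sqrt{(1-\rho)/(1+\rho)}\in(0,1)$ and $q=\Phi(x)$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. Conditioning gives $\delta'(q)=2\Phi(kx)$, so $\delta''(q)=2k\varphi(kx)/\varphi(x)$. By Owen (1956),
$$q-\delta(q)=2\varphi(x)\int_0^k\frac{\varphi(xu)}{1+u^2}\,du,\qquad \Phi(y)\Phi(-y)=2\varphi(y)\int_0^1\frac{\varphi(yu)}{1+u^2}\,du.$$
Define $v=2(q-\delta)/\delta'$. It is positive on $(0,1)$. It tends to zero at both endpoints, because $v\le\min(q,1-q)/\Phi(kx)$ and $k<1$. Furthermore,
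$$\begin{aligned}(\delta')^2(1+v')&=\delta'(2-\delta')-2(q-\delta)\delta''\\&=8\varphi(kx)\int_0^1\varphi(kxu)\Big[\frac1{1+u^2}-\frac{k^2}{1+k^2u^2}\Big]du>0.\end{aligned}$$

Let $G$ be the inverse of $q\mapsto\int_{1/2}^q du/v(u)$, extended by 0 and 1 where necessary. It is a $C^1$ distribution function with $G'=v(G)$. Since $1+v'>0$, the function $H=G+G'$ is also a distribution function. Let $\mu$ be its law.

Put $\bar G=2G-\delta(G)$. From $\delta'(G)G'=2(G-\delta(G))$ we get $\bar G+\bar G'/2=H$. For $c>0$, the unique bounded solution of $y+y'/c=H$ is the convolution of $H$ with the exponential density of rate $c$. With standard exponential errors, $G$ and $\bar G$ are therefore the distribution functions of $X_1$ and $\min(X_1,X_2)$. By (2), this model has diagonal $\delta$.

On $\{x_1<x_2\}$ the density of $(X_1,X_2)$ is $e^{-x_1-x_2}\int_{z<x_1}e^{2z}\mu(dz)$, a product of a function of $x_1$ and a function of $x_2$. The copula density inherits this property, which the Gaussian copula density does not have.

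(ii) The law $F(x)=\exp(-e^{-x})$ has characteristic function $\Gamma(1-it)$ and satisfies Assumption 1. Take $\beta=1$, $\alpha\in(0,1)$ and $j\in\{0,1\}$. Let $e^Z$ be the positive infinitely divisible variable with Laplace transform $e^{-\phi_j}$, where
$$\phi_j(s)=\int_0^\infty(1-e^{-sy})\,y^{-1-\alpha}\big(1+j\cos(2\pi\log_2y)\big)\,dy.$$
Then $G(x)=\exp(-\phi_j(e^{-x}))$ and $G_+(x)=\exp(-\phi_j(2e^{-x}))$. Since $\phi_j(2s)=2^\alpha\phi_j(s)$, both models have $\delta(q)=q^{2^\alpha}$. The two Lévy measures are not rescalings of each other, so the two laws of $Z$ are not translates. ■
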